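\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A short proof of the convergence of a numerical scheme for a boundary controlled 1D linear parabolic PIDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear parabolic partial integro-differential equation (PIDE) on an interval, with an input at one end point, and its finite-difference semi-discretization due to Chatterjee and Natarajan. They proved that the semi-discrete solutions converge in $L^2$, uniformly on bounded time intervals, when the coefficients are piecewise $C^1$, the initial state is continuous and the inputs are $C^3$ functions which converge in $C^1$. We give a short self-contained proof of this theorem. One formula describes every row of the scheme, including the boundary rows and the input. It gives consistency by dominated convergence and stability by summation by parts. No regularity theory for the controlled solution and no separate analysis near the initial time are needed. The proof also covers bounded, almost everywhere continuous coefficients (with the diffusion coefficient bounded away from zero), continuous kernels, initial states which converge in $L^2$ and $C^1$ inputs which converge in $C^1$.
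\end{abstract}

\section{Introduction}\label{sec1}

A controller for a distributed parameter system is often designed on a finite-dimensional approximation of the system. This is called early lumping, and it has been applied to regulator problems \cite{BaKu} and to motion planning \cite{UtMeKu}, \cite{ChNaPDE}. To justify it, one must know that the trajectories of the approximations converge when their inputs do.

Chatterjee and Natarajan proved such a result for a finite-difference approximation of a 1D parabolic PDE with discontinuous coefficients in \cite[Thm.~3.4]{ChNaPDE}. They extended it to a PIDE with a nonlocal term in \cite[Thm.~4.1]{ChNaPIDE}. Their proof, the only one we know of, inserts the solution of the PIDE into the scheme. For this they first show, using the smoothing property of analytic semigroups, that the solution has a piecewise $C^1$ second derivative for $t>0$. They then estimate the truncation error, treating the grid points near discontinuities separately. Since this estimate is not uniform as $t\to0$, they prove in addition that the semi-discrete solutions are equicontinuous at $t=0$, and they join the estimates on $[0,\rho]$ and $[\rho,T]$. The accuracy and stability bounds for the differential part of the scheme are taken from \cite{ChNaPDE}.

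In this work we give a simpler proof, which does not rely on any result from \cite{ChNaPDE} or \cite{ChNaPIDE}. It rests on three observations. First, the solution is built from three free trajectories of the semigroup, and the semi-discrete solution is built in the same way. So it is enough to approximate free trajectories. By density we may start them in the domain of the square of the generator, and then $t=0$ plays no special role. Second, these trajectories have a bounded second derivative, as one reads off from the equation. Third, a bounded second derivative is all that consistency requires. The truncation error is then bounded and tends to zero almost everywhere, so the boundary rows need only be bounded and the discontinuities can be ignored.

Our Theorem \ref{th:main} contains \cite[Thm.~4.1]{ChNaPIDE}. Corollary \ref{cor:sup}, on convergence in the maximum norm for smoother compatible data, contains \cite[Cor.~4.2]{ChNaPIDE}. We do not recover the auxiliary estimates of \cite[Sec.~III]{ChNaPIDE}, such as the $O(\sqrt h)$ truncation bound and uniform analyticity, since we do not need them.

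Several of the ideas are borrowed. Deducing convergence from stability and from consistency on a dense set is the classical argument of Lax and Richtmyer \cite{LaRi} and Trotter \cite{Tr}, see also \cite{ItKa}. We write out the few lines of it that we use. The lifting of the boundary input goes back to Fattorini \cite{Fa}. It is used in \cite{ChNaPDE}, \cite{ChNaPIDE}, and it is combined with Trotter--Kato approximation in \cite{HiUn} to estimate input-to-state stability gains. The weighted energy estimate in Lemma \ref{lm:stab} is that of \cite[Prop.~3.3]{ChNaPDE}, with the integral term included, and we prove it in full. For zero input, the algebra behind our formula \eqref{eq:flux} is implicit in the proof of that proposition.

Section \ref{sec2} describes the PIDE and Section \ref{sec3} the scheme, with its consistency and stability. The convergence results are in Section \ref{sec4}, and Section \ref{sec5} applies them to two examples.

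\medskip\noindent
{\bf Notations}. We write $\|\cdot\|$ for the norm of $L^2(0,1)$. The space $W^{2,\infty}$ consists of the functions $w\in C^1[0,1]$ with Lipschitz derivative, and $\|w\|_{W^{2,\infty}}=\|w\|_{C^1}+\|w_{xx}\|_{L^\infty}$. Let $h=1/(n+1)$. For $v\in\R^n$ put $\|v\|_\infty=\max_j|v_j|$ and $\|v\|_{2d}^2=h\sum_j v_j^2$. The step function $S_nv$ equals $v_j$ on $((j-1)h,jh]$ for $1\le j\le n$ and vanishes on $(nh,1]$, so $\|S_nv\|=\|v\|_{2d}$. The samples of a function $z$ form the vector $R_nz=[z(h)\ \cdots\ z(nh)]^\top$. If $z$ is bounded and almost everywhere continuous, then $S_nR_nz\to z$ in $L^2(0,1)$ by dominated convergence. The mean value theorem gives
\begin{equation}\label{eq:sample}
 \|S_nR_nz-z\|\le 2\sqrt h\,\|z\|_{C^1}\qquad\forall\, z\in C^1[0,1].
\end{equation}
Throughout, $T>0$ is fixed and $n$ is sufficiently large. The letter $C$ denotes constants which depend only on $T$ and the parameters of the PIDE.

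\section{The PIDE and its solution}\label{sec2}

The PIDE, posed for $x\in[0,1]$ and $t\in[0,T]$, is
\begin{equation}\label{eq:pide}
 u_t=\Pc u,\qquad \gamma_0u(t)=0,\qquad \gamma_1u(t)=f(t),
\end{equation}
where $u(t)=u(\cdot,t)$, $f$ is the input and, for $w\in H^2(0,1)$,
\begin{align*}
 \Pc w(x)&=\theta(x)w_{xx}(x)+\sigma(x)w_x(x)+\lambda(x)w(x)+\int_0^x\varphi(x,\tilde x)w(\tilde x)\dd\tilde x,\\
 \gamma_iw&=\alpha_iw_x(i)+\beta_iw(i),\qquad(\alpha_i,\beta_i)\ne(0,0),\qquad i=0,1.
\end{align*}
Our standing assumptions are that $\theta,\sigma,\lambda:[0,1]\to\R$ are bounded and almost everywhere continuous, that $\inf\theta>0$, and that $\varphi$ is continuous on $[0,1]^2$. The piecewise $C^1$ coefficients and the $C^1$ kernel of \cite{ChNaPIDE} satisfy them.

On the domain $\Dc(\Pc)=\{w\in H^2(0,1)\mid\gamma_0w=\gamma_1w=0\}$, the operator $\Pc$ generates a strongly continuous semigroup $\Sg$ on $L^2(0,1)$, and its graph norm is equivalent to the $H^2$ norm.\footnote{These standard facts, which underlie the definition of the solution, need no smoothness of the coefficients. The operator $w\mapsto\theta w_{xx}$ on $\Dc(\Pc)$ is self-adjoint and bounded above for the inner product $\int_0^1wz/\theta\dd x$, so it generates an analytic semigroup. The inequality $\|w_x\|\le\epsilon\|w_{xx}\|+C_\epsilon\|w\|$ gives the equivalence of norms and shows that the rest of $\Pc$ has relative bound zero. A perturbation with relative bound zero of a generator of an analytic semigroup is again such a generator \cite[Ch.~III, Thm.~2.10]{EnNa}.} Let $\nu(x)=\mu_1x^{\mu_2}$, where $\mu_2\ge3$ and $\mu_1(\mu_2\alpha_1+\beta_1)=1$. Thus $\nu\in W^{2,\infty}$, $\gamma_0\nu=0$ and $\gamma_1\nu=1$. Following \cite{ChNaPIDE}, we define the solution of \eqref{eq:pide} for an initial state $u_0\in L^2(0,1)$ and an input $f\in C^1[0,T]$ by
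\begin{equation}\label{eq:mild}
 u(t)=\Sg_t[u_0-\nu f(0)]+\int_0^t\Sg_{t-\tau}\big[\Pc\nu f(\tau)-\nu\dot f(\tau)\big]\dd\tau+\nu f(t).
\end{equation}

We use two properties common to all strongly continuous semigroups \cite[Ch.~1, Thms.~2.4 and 2.7]{Pa}. The space $\Dc(\Pc^2)$ is dense, and for $y\in\Dc(\Pc)$ the trajectory $\Sg_ty$ has the continuous derivative $\Pc\Sg_ty=\Sg_t\Pc y$.

\begin{lemma}\label{lm:orbit}
Let $y\in\Dc(\Pc^2)$ and $w(t)=\Sg_ty$. Then $w\in C^1([0,T];C^1[0,1])$ and $\sup_{t\in[0,T]}\|w(t)\|_{W^{2,\infty}}<\infty$.
\end{lemma}

\begin{proof}
Both $w$ and $\Pc w$ are in $C^1([0,T];L^2(0,1))$, and the graph norm dominates the $C^1$ norm. This gives the first claim. Hence every term of the equation $\dot w=\Pc w$ other than $\theta w_{xx}$ is bounded uniformly in $x$ and $t$. Since $\inf\theta>0$, so is $w_{xx}$.
\end{proof}

\section{The semi-discrete approximation}\label{sec3}

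The scheme of \cite{ChNaPIDE} is the ODE
\begin{equation}\label{eq:scheme}
 \dot v_n(t)=P_nv_n(t)+B_nf_n(t)
\end{equation}
in $\R^n$. Here $B_n=h^{-2}[0\ \cdots\ 0\ \,b_n]^\top$ and, for $v\in\R^n$,
\begin{align*}
 [P_nv]_j&=\theta(jh)[L_nv]_j+\sigma(jh)[D_nv]_j+\lambda(jh)v_j+[\Phi_nv]_j,\\
 [\Phi_nv]_j&=h\textstyle\sum_{m=1}^j\varphi(jh,mh)v_m,\\
 [D_nv]_1&=q_0v_1,\qquad [D_nv]_j=(v_j-v_{j-1})/h\quad(2\le j\le n),\\
 h^2[L_nv]_j&=v_{j-1}-2v_j+v_{j+1}\quad(2\le j\le n-1),\\
 h^2[L_nv]_1&=(4r_0-2)v_1+(1-r_0)v_2,\qquad h^2[L_nv]_n=(1-r_1)v_{n-1}+(4r_1-2)v_n.
\end{align*}
The constants, to which we add $q_1$, are
\[
 r_0=\frac{\alpha_0}{3\alpha_0-2h\beta_0},\quad
 r_1=\frac{\alpha_1}{3\alpha_1+2h\beta_1},\quad
 b_n=\frac{2h\theta(nh)}{3\alpha_1+2h\beta_1},\quad
 q_0=\frac{-\beta_0}{\alpha_0-h\beta_0},\quad
 q_1=\frac{-\beta_1}{\alpha_1+h\beta_1}.
\]

We first put all the rows into one form. Given $v\in\R^n$ and an input value $g\in\R$, define the slopes
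\[
 d_j=[D_nv]_j\quad(1\le j\le n),\qquad d_{n+1}=q_1v_n+\frac{g}{\alpha_1+h\beta_1}.
\]
Let $c_1=1-r_0$, $c_n=1-r_1$ and $c_j=1$ otherwise. Then, for every $1\le j\le n$,
\begin{equation}\label{eq:flux}
 [P_nv+B_ng]_j=c_j\theta(jh)\,\frac{d_{j+1}-d_j}{h}+\sigma(jh)d_j+\lambda(jh)v_j+[\Phi_nv]_j.
\end{equation}
This is clear for the interior rows. For the first row use $4r_0-2=-c_1(1+hq_0)$. For the last row use $4r_1-2=-c_n(1-hq_1)$ and $b_n=c_nh\theta(nh)/(\alpha_1+h\beta_1)$.

If $\alpha_i\ne0$, then $r_i\to1/3$ and $q_i$ stays bounded as $n\to\infty$. If $\alpha_i=0$, then $r_i=0$ and $q_i=(-1)^i/h$. So in all cases
\begin{equation}\label{eq:const}
 \tfrac12\le c_j\le1,\qquad h|q_i|\le C,\qquad hq_0^2-q_0\le C,\qquad q_1\le C.
\end{equation}

The next lemma says that the scheme is consistent.

\begin{lemma}\label{lm:cons}
Let $w\in W^{2,\infty}$ with $\gamma_0w=0$, and put $p_n=P_nR_nw+B_n\gamma_1w$. Then $\|p_n\|_\infty\le C\|w\|_{W^{2,\infty}}$, and $S_np_n\to\Pc w$ in $L^2(0,1)$.
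\end{lemma}

\begin{proof}
Take $v=R_nw$ and $g=\gamma_1w$ in \eqref{eq:flux}. The relations $\gamma_0w=0$ and $\gamma_1w=g$ can be written as
\begin{equation}\label{eq:ends}
\begin{aligned}
 d_1&=w_x(0)+q_0\big[w(h)-w(0)-hw_x(0)\big],\\
 d_{n+1}&=w_x(1)+q_1\big[w(1-h)-w(1)+hw_x(1)\big].
\end{aligned}
\end{equation}
The brackets are at most $h^2\|w_{xx}\|_{L^\infty}$ in modulus, $h|q_i|\le C$, and the other slopes are difference quotients of $w$. Therefore
\[
 |d_j-w_x(jh)|\le Ch\|w_{xx}\|_{L^\infty}\qquad(1\le j\le n+1).
\]
In particular $|d_{j+1}-d_j|\le Ch\|w_{xx}\|_{L^\infty}$, and \eqref{eq:flux} gives the bound on $p_n$.

At almost every $x\in(0,1)$ the coefficients are continuous and the Lipschitz function $w_x$ is differentiable. Fix such an $x$ and let $j=\lceil x/h\rceil$. For large $n$ we have $1<j<n$, so $[S_np_n](x)$ is given by \eqref{eq:flux} with $c_j=1$. On $[x-2h,x+2h]$ the function $w$ differs by $o(h^2)$ from its quadratic Taylor polynomial at $x$. Hence the second difference quotient $(d_{j+1}-d_j)/h$ tends to $w_{xx}(x)$. Also $d_j\to w_x(x)$ and $v_j\to w(x)$, and by uniform continuity the Riemann sum $[\Phi_nv]_j$ tends to $\int_0^x\varphi(x,\tilde x)w(\tilde x)\dd\tilde x$. So $S_np_n\to\Pc w$ almost everywhere, and in $L^2(0,1)$ by dominated convergence.
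\end{proof}

For stability we use, as in \cite{ChNaPDE}, the inner product $\langle v,z\rangle_n=h\sum_jv_jz_j/(c_j\theta(jh))$. By \eqref{eq:const} its norm is equivalent to $\|\cdot\|_{2d}$, uniformly in $n$. We also need the inequality
\begin{equation}\label{eq:trace}
 \|v\|_\infty^2\le\min_jv_j^2+\sum_{j=2}^n|v_j^2-v_{j-1}^2|\le2\|v\|_{2d}^2+2\|v\|_{2d}\|D_nv\|_{2d},
\end{equation}
in which the last step uses $nh\ge1/2$ and the Cauchy--Schwarz inequality.

\begin{lemma}\label{lm:stab}
For all $v\in\R^n$ and $t\in[0,T]$,
\begin{equation}\label{eq:energy}
 \langle P_nv,v\rangle_n\le-\tfrac12\|D_nv\|_{2d}^2+C\|v\|_{2d}^2,\qquad\|e^{P_nt}v\|_{2d}\le C\|v\|_{2d}.
\end{equation}
\end{lemma}

\begin{proof}
Take $g=0$ in \eqref{eq:flux}. Summing by parts, the contribution of its first term to $\langle P_nv,v\rangle_n$ is
\[
 \sum_{j=1}^n(d_{j+1}-d_j)v_j=-\|D_nv\|_{2d}^2+(hq_0^2-q_0)v_1^2+q_1v_n^2.
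\]
By \eqref{eq:const} and \eqref{eq:trace}, the two boundary terms are at most $C\|v\|_{2d}(\|v\|_{2d}+\|D_nv\|_{2d})$. The contribution of the other terms of \eqref{eq:flux} has the same bound, since $\|\Phi_nv\|_\infty\le\|v\|_{2d}\max|\varphi|$. Young's inequality now gives the first estimate. It implies that $E(t)=\langle e^{P_nt}v,e^{P_nt}v\rangle_n$ satisfies $\dot E\le CE$, which gives the second.
\end{proof}

\section{Convergence results}\label{sec4}

We can now prove the main result. The case $u_0\in C[0,1]$, $v_n(0)=R_nu_0$ and $f,f_n\in C^3[0,T]$ gives \cite[Thm.~4.1]{ChNaPIDE}.

\begin{theorem}\label{th:main}
Let the standing assumptions of Section \ref{sec2} hold. Let $u$ be the solution \eqref{eq:mild} for $u_0\in L^2(0,1)$ and $f\in C^1[0,T]$, and let $v_n$ solve \eqref{eq:scheme} with $f_n\in C^1[0,T]$. If $f_n\to f$ in $C^1[0,T]$ and $S_nv_n(0)\to u_0$ in $L^2(0,1)$, then
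\[
 \lim_{n\to\infty}\sup_{t\in[0,T]}\|u(t)-S_nv_n(t)\|=0.
\]
The condition on $v_n(0)$ holds for $v_n(0)=R_nu_0$ whenever $u_0$ is bounded and almost everywhere continuous.
\end{theorem}

\begin{proof}
We first show that, for $z_n\in\R^n$ and $z\in L^2(0,1)$,
\begin{equation}\label{eq:free}
 \|S_nz_n-z\|\to0\quad\Longrightarrow\quad\sup_{t\in[0,T]}\|S_ne^{P_nt}z_n-\Sg_tz\|\to0.
\end{equation}
Take any $y\in\Dc(\Pc^2)$ and let $w(t)=\Sg_ty$. By Lemma \ref{lm:orbit}, $R_nw$ is continuously differentiable with derivative $R_n\dot w$. Put
\[
 \delta_n(t)=P_nR_nw(t)-R_n\dot w(t).
\]
Since $\gamma_0w(t)=\gamma_1w(t)=0$, Lemmas \ref{lm:orbit} and \ref{lm:cons} show that $\|\delta_n(t)\|_{2d}$ is bounded uniformly in $n$ and $t$, and that $S_n\delta_n(t)\to\Pc w(t)-\dot w(t)=0$ in $L^2(0,1)$ for each $t$. Hence $\int_0^T\|\delta_n(\tau)\|_{2d}\dd\tau\to0$ by dominated convergence. The variation of constants formula gives
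\[
 e^{P_nt}z_n-R_nw(t)=e^{P_nt}(z_n-R_ny)+\int_0^te^{P_n(t-\tau)}\delta_n(\tau)\dd\tau.
\]
So, by Lemma \ref{lm:stab} and the boundedness of $\Sg$ on $[0,T]$,
\[
 \|S_ne^{P_nt}z_n-\Sg_tz\|\le C\|z_n-R_ny\|_{2d}+C\int_0^T\|\delta_n(\tau)\|_{2d}\dd\tau+\|S_nR_nw(t)-w(t)\|+C\|y-z\|.
\]
As $n\to\infty$ we have $\|z_n-R_ny\|_{2d}\to\|z-y\|$, and the third term tends to zero uniformly in $t$ by \eqref{eq:sample}. The right side therefore tends to $2C\|z-y\|$, uniformly in $t$. Since $\Dc(\Pc^2)$ is dense and $C$ does not depend on $y$, this proves \eqref{eq:free}.

Now put $\nu_n=R_n\nu$ and $p_n=P_n\nu_n+B_n$. By \eqref{eq:scheme}, the function $y_n=v_n-\nu_nf_n$ satisfies
\begin{equation}\label{eq:lift}
 \dot y_n=P_ny_n+p_nf_n-\nu_n\dot f_n.
\end{equation}
Consequently
\[
 v_n(t)=e^{P_nt}y_n(0)+\int_0^te^{P_n(t-\tau)}\big[p_nf_n(\tau)-\nu_n\dot f_n(\tau)\big]\dd\tau+\nu_nf_n(t).
\]
In $L^2(0,1)$ we have $S_n\nu_n\to\nu$, $S_ny_n(0)\to u_0-\nu f(0)$ and, by Lemma \ref{lm:cons}, $S_np_n\to\Pc\nu$. Apply \eqref{eq:free} to these three sequences, and recall that $f_n\to f$ and $\dot f_n\to\dot f$ uniformly. It follows that each term of $S_nv_n(t)$ converges to the corresponding term of \eqref{eq:mild}, uniformly on $[0,T]$.
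\end{proof}

For smoother data, \eqref{eq:trace} turns this into convergence in the maximum norm. The hypotheses below are implied by those of \cite[Cor.~4.2]{ChNaPIDE}.

\begin{corollary}\label{cor:sup}
In Theorem \ref{th:main} assume further that $u_0\in\Dc(\Pc^2)$ and $v_n(0)=R_nu_0$, and that $f,f_n\in C^2[0,T]$ with $f_n(0)=0$ and $f_n\to f$ in $C^2[0,T]$. Then
\[
 \lim_{n\to\infty}\sup_{t\in[0,T]}\|R_nu(t)-v_n(t)\|_\infty=0,\qquad
 \lim_{n\to\infty}\sup_{t\in[0,T]}|u(0,t)-v_{n,1}(t)|=0.
\]
\end{corollary}

\begin{proof}
Here ``bounded'' means bounded uniformly in $n$ and $t$, and vectors are measured in $\|\cdot\|_{2d}$. The forcing term in \eqref{eq:lift} and its derivative are bounded. So are $y_n(0)=R_nu_0$ and, by Lemmas \ref{lm:orbit} and \ref{lm:cons}, $P_ny_n(0)$. Applying Lemma \ref{lm:stab} to \eqref{eq:lift} and to its time derivative, we see that $y_n$ and $\dot y_n$ are bounded. Then $P_ny_n$ is bounded by \eqref{eq:lift}, and $D_ny_n$ is bounded by the first estimate in \eqref{eq:energy}.

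A mild solution with initial state in the domain of the generator and a $C^1$ forcing term is a continuously differentiable classical solution on $[0,T]$ \cite[Thm.~3.1.3]{CuZw}. Since $f(0)=0$, this gives $u-\nu f\in C([0,T];\Dc(\Pc))$. So $u(t)-\nu f_n(t)$ is bounded in $C^1[0,1]$ and is annihilated by $\gamma_0$. For any $w\in C^1[0,1]$ with $\gamma_0w=0$, the first identity in \eqref{eq:ends} and the mean value theorem give $\|D_nR_nw\|_\infty\le C\|w\|_{C^1}$. Hence $D_ne_n$ is bounded, where
\[
 e_n=R_nu-v_n=R_n(u-\nu f_n)-y_n.
\]
By Theorem \ref{th:main} and \eqref{eq:sample}, $\|e_n(t)\|_{2d}\to0$ uniformly in $t$. The first limit now follows from \eqref{eq:trace}. The second follows from $|u(0,t)-v_{n,1}(t)|\le h\|u(t)\|_{C^1}+\|e_n(t)\|_\infty$.
\end{proof}

\section{Examples}\label{sec5}

Simulations of the scheme can be found in \cite[Sec.~V]{ChNaPIDE}. We take the PIDE used there, with $T=1$, $f(t)=e^{-t}\sin(\pi t)$ and $f_n=(1-1/n)f$, and we let $v_n(0)=R_nu_0$.

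\medskip\noindent
{\bf Example 1.} Let $u_0$ equal $0.5$ on $(0.3,0.7)$ and vanish elsewhere. This is the first example of \cite{ChNaPIDE}. As noted there, it lies outside the theorem of that paper because $u_0$ is discontinuous, and convergence is observed numerically. Since $u_0$ is bounded and has only two discontinuities, Theorem \ref{th:main} proves the convergence.

\medskip\noindent
{\bf Example 2.} Let $u_0=0$. The result \cite[Cor.~4.2]{ChNaPIDE} asks that all derivatives of the inputs vanish at $t=0$, whereas here $\dot f(0)=\pi$. But $f_n(0)=0$ and $f_n\to f$ in $C^2[0,1]$, so Corollary \ref{cor:sup} gives convergence in the maximum norm, uniformly on $[0,1]$.

\end{document}
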